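# A SHARP DRIFT BOUND FOR EXACT SUBSPACE UPDATES WITH A FIXED MASK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online adaptive model reduction modifies a low-dimensional subspace so that it reproduces newly sampled entries of a state vector. We determine how far such updates can carry a good subspace away from the true one when the mask is fixed and oversampled and the data are noise-free. For the geometric rank-one update of Zimmermann, Peherstorfer, and Willcox, the worst-case error within $T$ steps from a small initial error $\varepsilon$ has exact order $\min\{1,\varepsilon+\varepsilon^2\sqrt T\}$. This holds at every true subspace of dimension $p\ge2$ whose sampled rows have full rank and whose unsampled rows are not all zero.

We then consider all smooth memoryless rules that are defined at every subspace with full-rank sampled rows, fit the data exactly, do nothing when the residual is zero, and introduce no extraneous directions. For $p\ge3$, every rank-one rule of this kind obeys the same lower bound at some well-conditioned true subspace. The rank-one assumption is unnecessary if $p\notin\{3,7\}$. For $p\in\{3,7\}$ and $p+1$ samples, the quaternions and octonions yield rules of higher rank whose error remains $O(\varepsilon)$ for all time.

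**Key words.** online adaptive model reduction; Grassmann manifold; GROUSE; gappy POD; rank-one updates; lower bounds; holonomy; parallelizable spheres

**AMS subject classifications.** 65F30; 65F20; 53C29; 57R25

## 1. Introduction.

Gappy proper orthogonal decomposition (gappy POD, [9]) reconstructs a vector in $\mathbb R^n$ from $m$ of its entries by a least-squares fit in a subspace of dimension $p<m$. A nonzero residual suggests that the subspace should be corrected. Zimmermann, Peherstorfer, and Willcox [18] showed that the geodesic of the GROUSE algorithm [3] passes through a subspace with zero residual, and they gave this subspace in closed form. Their aim is to absorb incomplete but noise-free data into a subspace that is already accurate, without losing that accuracy.

A single update is short, but an online method performs many. We study their cumulative effect in a seemingly harmless situation: the sensors are fixed, all data come from one true subspace, and the initial subspace is within $\varepsilon$ of it. Without adaptation, the error would stay at most $\varepsilon$ forever. We ask how much error exact adaptation can create, and whether another formula would create less.

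**Main contributions.** Let the mask be fixed, with $p<m<n$, and let the sampled rows of the true subspace have full rank.

1. For small $\varepsilon$, the error of the update of [18] after $T$ steps is $O(\varepsilon+\varepsilon^2\sqrt T)$ (Theorem 2). If $p\ge2$ and some unsampled row of the true subspace is nonzero, this is attained until the error is of order one (Theorem 6). In an explicit example, a harmonic oscillation makes the subspace almost orthogonal to the true one, while every residual is $O(\varepsilon^3)$ (Theorem 3).
2. Our main result is that, for $p\ge3$, no admissible rank-one rule improves this order at all true subspaces (Theorem 9). Admissible rules, specified in Definition 1, are smooth, exact, memoryless, and defined at every subspace with full-rank sampled rows. They need not follow a gradient or have any symmetry. For $p\notin\{3,7\}$, the result covers admissible rules of any rank.
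3. The exceptional dimensions are real. For $(p,m)=(3,4)$ and $(7,8)$, there are admissible rules whose error is $O(\varepsilon)$ uniformly in time (Theorem 10).

**Context and related work.** Balzano and Wright [4] prove local expected convergence of GROUSE for random data and independently redrawn masks. Their deterministic one-step estimate, for a closely related step size, allows an error $\varepsilon$ to grow by $O(\varepsilon^2)$. It therefore controls on the order of $\varepsilon^{-1}$ steps. We show that, with a fixed mask and the exact step, the error first reaches constant size after order $\varepsilon^{-4}$ steps in the worst case. Zhang and Balzano [17] prove global convergence for complete data and expected improvement under random undersampling. Recent experiments [10] favor history-aware updates over instantaneous ones in adaptive reduced models. We know of no earlier drift lower bound for a general class of exact subspace updates.

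The drift is a geometric phase, as in the Foucault pendulum or Berry's adiabatic phase [7]. The closest ideas come from robotics. Pseudoinverse control of a redundant arm drifts along closed paths [14], repeatability is governed by a Lie bracket condition [15], and global inverse kinematics meets topological obstructions [2]. In the bracket condition, a linear lifting of velocities is given from the outset. Here it is not: we must derive one from the absence of drift, and control the discrete iteration sharply. For this we use extremal norms [5, 6, 16] and the Blaschke–Kakutani theorem [1, 12].

**Notation and preliminaries.** A subspace $\mathcal U\in Gr(n,p)$ is represented by a matrix $U\in\mathbb R^{n\times p}$ with orthonormal columns, and $\Pi_{\mathcal U}$ is its orthogonal projector. Unmarked norms are Euclidean or spectral, and $\dagger$ denotes the pseudoinverse. We use the chordal metric
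$$d(\mathcal U,\mathcal V)=\|(I-\Pi_{\mathcal V})U\|_F,$$
which is equivalent to the Riemannian distance.

Throughout, $p<m<n$, and the mask is $P=(e_1,\dots,e_m)$. We set
$$\mathcal E=\{\mathcal U\in Gr(n,p)\mid \dim P^T\mathcal U=p\},\qquad \kappa(\mathcal U)=\|(P^TU)^\dagger\|.$$
On $\mathcal E$ we have $\kappa\ge1$, with equality exactly when all unsampled rows of $U$ vanish. Smooth means $C^\infty$.

**Organization.** Section 2 defines the update rules and their worst-case error. Section 3 gives the upper bound and the example. Section 4 proves the lower bounds. Section 5 constructs updates without drift, and Section 6 concludes.

## 2. Problem statement.

### 2.1. The geometric update.

For $\mathcal U\in\mathcal E$ and $b\in\mathbb R^m$, let $\alpha=(P^TU)^\dagger b$ and $r=b-P^TU\alpha$. Suppose that $\alpha\neq0$, and put $v=\alpha/\|\alpha\|$ and $\theta=\arctan(\|r\|/\|\alpha\|)$. The update of [18, Corollary 4] can be written as
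$$U^+=UM+\frac{\cos\theta}{\|\alpha\|}Prv^T,\qquad M=I-(1-\cos\theta)vv^T. \tag{1}$$
The columns of $U^+$ are orthonormal, and we denote their span by $\Phi_{\rm geo}(\mathcal U,b)$.

Let $B$ be any basis of $\mathcal U$, with $G=B^TB$ and $\alpha_B=(P^TB)^\dagger b$. Multiplying (1) by $M^{-1}$ and substituting $U=BG^{-1/2}$ gives
$$\Phi_{\rm geo}(\mathcal U,b)=\operatorname{colspan}\Big(B+Pr\,\frac{(G\alpha_B)^T}{\alpha_B^TG\alpha_B}\Big). \tag{2}$$

### 2.2. Admissible rules and drift.

We normalize the data to unit length.

**DEFINITION 1.** Let $\Phi$ be a smooth map into $\mathcal E$, defined on an open neighborhood of $\{(\mathcal U,b)\mid b\in P^T\mathcal U\}$ in $\mathcal E\times S^{m-1}$. It is an *admissible rule* if $\mathcal U^+=\Phi(\mathcal U,b)$ always satisfies:

- (A1) $b\in P^T\mathcal U^+$.
- (A2) If $b\in P^T\mathcal U$, then $\mathcal U^+=\mathcal U$.
- (A3) $P^T\mathcal U^+\subset P^T\mathcal U+\operatorname{span}(b)$, and every unsampled coordinate that vanishes on $\mathcal U$ vanishes on $\mathcal U^+$.

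The rule has *rank one* if always $\dim(\mathcal U\cap\mathcal U^+)\ge p-1$.

Thus a rule must be defined at every subspace in $\mathcal E$, but only for small residuals. Condition (A3) excludes directions that occur neither in the subspace nor in the data. Its first half is automatic for rank-one rules. Its second half holds whenever only the sampled rows of some basis are modified. By (2), $\Phi_{\rm geo}$ is admissible and has rank one.

Fix a true subspace, or *target*, $\bar{\mathcal U}\in\mathcal E$. A *run* is a sequence $\mathcal U_t=\Phi(\mathcal U_{t-1},b_t)$ with unit vectors $b_t\in P^T\bar{\mathcal U}$. The worst-case error is
$$D_\Phi(\bar{\mathcal U};\varepsilon,T)=\sup\big\{d(\mathcal U_t,\bar{\mathcal U})\ \big|\ 0\le t\le T,\ d(\mathcal U_0,\bar{\mathcal U})\le\varepsilon\big\},$$
where the supremum is over all runs. We say that $\Phi$ *drifts at* $\bar{\mathcal U}$ if there are $c,\varepsilon_0>0$ such that
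$$D_\Phi(\bar{\mathcal U};\varepsilon,T)\ge c\min\{1,\varepsilon+\varepsilon^2\sqrt T\}\quad\text{for all }0<\varepsilon\le\varepsilon_0,\ T\ge1. \tag{3}$$
Taking $t=0$ shows that $D_\Phi\ge\varepsilon$ for small $\varepsilon$. To prove (3), it therefore suffices to show $D_\Phi\ge c\min\{1,\varepsilon^2\sqrt T\}$ when $\varepsilon\sqrt T$ exceeds a constant of our choice.

## 3. The drift of the geometric update.

### 3.1. An upper bound.

**THEOREM 2.** *Let $\bar{\mathcal U}\in\mathcal E$, $\kappa=\kappa(\bar{\mathcal U})$, and $d(\mathcal U_0,\bar{\mathcal U})\le\varepsilon\le1/(4\kappa)$. For any unit vectors $b_t\in P^T\bar{\mathcal U}$, all steps of (1) are defined, and*
$$d(\mathcal U_T,\bar{\mathcal U})\le\kappa\varepsilon+\sqrt2\,\kappa^2\varepsilon^2\sqrt T.$$

*Proof.* Split $U$ into its sampled rows $Y$ and unsampled rows $W$, and split $\bar U$ likewise. Put $\Pi=\bar Y\bar Y^\dagger$, $H=\bar W\bar Y^\dagger$, and $L=I-\bar U\bar Y^\dagger P^T$. Then
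$$LU=\begin{pmatrix}E\\F\end{pmatrix},\qquad E=(I-\Pi)Y,\quad F=W-HY.$$
We have $LL^T=\operatorname{diag}(I-\Pi,I+HH^T)$ and $\|H\|^2=\kappa^2-1$, so $\|L\|=\kappa$. Since $L\bar U=0$ and the columns of $U-LU$ lie in $\bar{\mathcal U}$,
$$d(\mathcal U,\bar{\mathcal U})\le\|LU\|_F\le\kappa\, d(\mathcal U,\bar{\mathcal U}). \tag{4}$$
Similarly, $\|E_0\|_F\le\varepsilon$, because $(I-\Pi)P^T$ has norm one and annihilates $\bar U$. For a unit vector $a$ we have $1\le\|LU_0a\|+\kappa\|Y_0a\|$. Hence $\sigma_{\min}(Y_0)\ge3/(4\kappa)$.

The identity $\Pi b=b$ gives $(I-\Pi)r=-E\alpha$. By (1),
$$W^+=WM,\qquad E^+=E(I-vv^T),\qquad F^+=FM-\frac{\cos\theta}{\|\alpha\|}Hrv^T. \tag{5}$$
Thus neither $\|W\|$ nor $\|E\|_F$ increases. Since $Y^TY=I-W^TW$, the lower bound on $\sigma_{\min}(Y)$ persists. The spaces $P^T\mathcal U$ and $P^T\bar{\mathcal U}$ have equal dimension, so at every step
$$s:=\|YY^\dagger-\Pi\|=\|EY^\dagger\|\le\tfrac43\kappa\varepsilon\le\tfrac13.$$
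In particular, $\|r\|\le1/3$, so $\alpha\ne0$ and the next step is defined.

From $Y^Tr=0$ we obtain $\|\Pi r\|\le s\|r\|$. Consequently,
$$\|r\|\le\frac3{\sqrt8}\|E\alpha\|,\qquad\|\Pi r\|\le\sqrt2\,\kappa\varepsilon\|E\alpha\|. \tag{6}$$
As $H=H\Pi$, equations (5) and (6) yield
$$\|LU^+\|_F\le\|LU\|_F+\sqrt2\,\kappa^2\varepsilon\|Ev\|.$$
The numbers $\|Ev\|^2=\|E\|_F^2-\|E^+\|_F^2$ sum to at most $\varepsilon^2$ along the run. The Cauchy–Schwarz inequality and (4) finish the proof. ∎

### 3.2. An example with total loss of accuracy.

Let $(p,m,n)=(2,3,5)$ and identify $\mathbb R^5$ with $\mathbb C\times\mathbb R\times\mathbb C$. Define the planes
$$\mathcal V_\psi=\{(e^{i\psi}z,0,z)\mid z\in\mathbb C\}.$$
The target is $\mathcal V_0$, for which $\kappa=\sqrt2$. Note that $\mathcal V_\pi$ is orthogonal to $\mathcal V_0$. We start from
$$U_0=\tfrac1{\sqrt2}\big(e_1+e_4,\ \cos\varphi\,e_2+\sin\varphi\,e_3+e_5\big),$$
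so that $d(\mathcal U_0,\mathcal V_0)\le\varphi/\sqrt2$.

**THEOREM 3.** *Fix $\lambda>0$, put $\delta=\varphi^2/(2\lambda)$, and apply (1) to the data $b_t=(e^{it\delta},0)$. As $\varphi\downarrow0$, all residuals are $O(\varphi^3)$, and, uniformly in $T\ge0$,*
$$d(\mathcal U_T,\mathcal V_{\psi_T})=O(\varphi),\qquad\psi_T=\lambda\big(1-e^{-T\delta^2}\big).$$

*Proof.* All constants depend only on $\lambda$. Denote the three row blocks of $\sqrt2\,U_t$ by $A_t\in\mathbb R^{2\times2}$, $q_t^T$, and $C_t\in\mathbb R^{2\times2}$. Index the quantities in (1) by the iterate they produce, and set $v_0=e_1$.

By (6), $\sum_t\theta_t^2=O(\varphi^2)$. Hence (5) gives $C_t=I+O(\varphi^2)$ and $\eta_t:=\|q_t\|\le\varphi$. By orthonormality, the singular values of $A_t$ and of $\sqrt2P^TU_t$ are $1+O(\varphi^2)$. By (1), $P^TU_tv_t$ is a positive multiple of $b_t$. In particular, $q_t\perp v_t$.

The plane $P^T\mathcal U_t$ has an orthonormal basis
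$$b_t,\qquad c_t=(ie^{it\delta}\cos\varphi_t,\ \sin\varphi_t),$$
where $\cos\varphi_t>0$ and $|\sin\varphi_t|=\eta_t(1+O(\varphi^2))$. The projection of $b_{t+1}$ onto this plane is $\cos\delta\,b_t+\sin\delta\cos\varphi_t\,c_t$. Therefore
$$r_{t+1}=\sin\delta\sin\varphi_t\,(ie^{it\delta}\sin\varphi_t,\ -\cos\varphi_t), \tag{7}$$
which is $O(\varphi^3)$.

The angle between this projection and $b_t$ is $\delta(1+O(\varphi^2))$. A linear map with singular values $1+O(\varphi^2)$ changes the sine of an angle by a factor $1+O(\varphi^2)$. So the angle between $v_t$ and $v_{t+1}$ is also $\delta(1+O(\varphi^2))$. By (5), $\eta_{t+1}/\eta_t$ is the cosine of that angle. Thus
$$\eta_t^2=\sin^2\varphi\,\exp\big(-t\delta^2(1+O(\varphi^2))\big). \tag{8}$$

Write $A_tz=\zeta_tz+\zeta_t'\bar z$. The singular values of $A_t$ are $\big||\zeta_t|\pm|\zeta_t'|\big|$. Since $A_0=I+O(\varphi^2)$ and the increments of $A_t$ are uniformly small, we have $|\zeta_t|=1+O(\varphi^2)$ and $\zeta_t'=O(\varphi^2)$ for all $t$. It follows that
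$$\overline{v_{t+1}}=\zeta_te^{-it\delta}(1+O(\varphi^2)),\qquad\|\alpha_{t+1}\|=\sqrt2+O(\varphi^2),\qquad\theta_{t+1}=O(\delta\eta_t).$$
The coefficient of $z$ in the map given by a real matrix $uv^T$ is $u\bar v/2$. Hence (1) and (7) give
$$\zeta_{t+1}=\zeta_t\Big(1+\tfrac i2\delta\eta_t^2\,(1+O(\varphi^2))\Big).$$
Bounding (8) between two geometric sequences shows that $\frac\delta2\sum_{t<T}\eta_t^2=\psi_T+O(\varphi^2)$ uniformly in $T$. Therefore $\zeta_T=e^{i\psi_T}+O(\varphi^2)$. Together with the estimates for $\zeta_T'$, $q_T$, and $C_T$, this proves the claim. ∎

*Remark 4.* For $\lambda=\pi$, the subspace becomes almost orthogonal to the target on the time scale $\varphi^{-4}$. The unsampled entries are then reconstructed with the wrong sign. The limiting phase $\varphi^2/(2\delta)$ grows as the update interval $\delta$ shrinks. This does not conflict with the benefit of frequent adaptation observed in [18, §4.1.4], where sampling points are redrawn at each update.

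## 4. Lower bounds.

Subsections 4.1 and 4.2 construct data that move the sampled error around a closed curve. Subsection 4.3 applies the construction to the geometric update, and Subsection 4.4 treats general rules. Throughout, $p\ge2$ and $\Phi$ is admissible.

### 4.1. Local coordinates.

Let $V\subset\mathbb R^m$ have dimension $p+1$. By (A3), if $P^T\mathcal U_0$ and the data lie in $V$, then so does every $P^T\mathcal U_t$. For lower bounds we may thus restrict $\Phi$ to $V$ and assume $m=p+1$.

Each orthonormal basis of $\mathbb R^{p+1}$ defines a chart of $\mathcal E$,
$$(x,w)\mapsto\{(a,\,x^Ta,\,w^Ta)\mid a\in\mathbb R^p\},\qquad x\in\mathbb R^p,\quad w\in\mathbb R^{p\times(n-m)}.$$
Every target has the form $(0,w)$ in some chart, and then $\kappa=(1+\|w\|^2)^{1/2}$. Near the target, $d$ is comparable to the coordinate distance. The data from this target are $b=(a,0)$ with $\|a\|=1$.

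The residual at $(x,w)$ vanishes exactly when $x^Ta=0$, and the function $x^Ta$ has nowhere vanishing differential. By (A2) and Hadamard's lemma, the update has the form
$$x^+=x-(x^Ta)\,g(x,w,a),\qquad w^+=w-(x^Ta)\,k(x,w,a) \tag{9}$$
near $x=0$, with smooth $g$ and $k$. By (A1) and continuity, $a^Tg=1$.

We call $\Phi$ *Euclidean at* $(0,w)$ if there is a symmetric positive definite matrix $G(w)$ such that
$$g(0,w,a)=\frac{G(w)a}{a^TG(w)a}\quad\text{for all unit vectors }a. \tag{10}$$

### 4.2. Moving the error around a closed curve.

Suppose that $\Phi$ is Euclidean at $(0,w)$ for all $w$ near $w_0$. Put $G=G(w_0)$, and let $\xi$ be a smooth $1$-periodic curve with $\xi'\ne0$ on the ellipsoid
$$\Sigma=\{x\in\mathbb R^p\mid x^TG^{-1}x=1\}.$$
We seek a datum that moves $x=\rho\,\xi(s)$ to a multiple of $\xi(s+\delta)$.

The quotient $\xi_\delta(s)=(\xi(s+\delta)-\xi(s))/\delta$ extends smoothly to $\delta=0$. For $z\in\mathbb R^p\setminus\{0\}$, put $a=z/\|z\|$ and $\tau=z^TGz/\|z\|>0$. Consider the following equations for $z$ and $\ell\in\mathbb R$:
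$$\tau\,g(\rho\xi(s),w,a)=\xi_\delta(s)+\ell\,\xi(s+\delta),\qquad z^T\xi(s+\delta)=0. \tag{11}$$
At $(\delta,\rho,w)=(0,0,w_0)$ they reduce to $Gz=\xi'+\ell\xi$ and $z^T\xi=0$. This linear system is nonsingular, with solution $z=G^{-1}\xi'\neq0$, $\ell=0$. By the implicit function theorem and compactness, (11) has a smooth solution, periodic in $s$, for $(\delta,\rho,w)$ near $(0,0,w_0)$. Both signs of $\delta$ are allowed.

Multiplying the first equation by $a^T$ gives $a^T\xi(s)=-\delta\tau$. By (9), the datum $(a,0)$ therefore sends $(\rho\xi(s),w)$ to $(\rho^+\xi(s+\delta),w^+)$, where
$$(\rho^+,w^+)=(\rho,w)+\delta\rho\,f(s,\delta,\rho,w),\qquad f=(\ell,\tau k). \tag{12}$$
This is a one-step method for the periodic differential equation
$$(\rho,w)'=\rho\,f(s,0,\rho,w). \tag{13}$$

Let $R$ be the time-one map of (13). It is defined for small $\rho$ and for $w$ in a small ball $\mathcal B$ around $w_0$. A *loop* consists of $K$ updates with $\delta=\pm1/K$. For large $K$, it acts as
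$$(\rho,w)\mapsto R^{\pm1}(\rho,w)+O(\rho/K). \tag{14}$$
To see the factor $\rho$ in the error, pass to the variables $\rho/\rho(0)$ and $(w-w(0))/\rho(0)$. In these variables, the increment function of (12) and its derivatives are bounded uniformly in $\rho(0)$. The usual first-order error bound then gives (14).

Along solutions of (13), the curve $x(s)=\rho(s)\xi(s)$ satisfies
$$(x',w')=\rho\tau\,(g,k)(x,w,a),\qquad x^Ta=0. \tag{15}$$
In the limit $\rho(0)\to0$, equations (10) and (15) show that the quadratic form of $G(w(0))^{-1}$ is constant along $x(s)/\rho(0)$. Hence the Taylor expansion of $R$ has the form
$$R(\rho,w)=\big(\rho+\rho^2\beta(w),\ w+\rho\,c_1(w)+\rho^2c_2(w)\big)+O(\rho^3). \tag{16}$$
Moreover, the solution starting at $(\rho_0,w_0)$ has $\ell=O(\rho_0)$, so
$$x(s)=\rho_0\xi(s)+O(\rho_0^2),\qquad x'(s)=\rho_0\xi'(s)+O(\rho_0^2). \tag{17}$$

**LEMMA 5.** *In this setting, $\Phi$ drifts at $(0,w_1)$, $w_1\in\mathcal B$, in each of the following cases:*

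1. *$c_1(w_1)\neq0$.*
2. *$\beta(w_1)\ne0$.*
3. *$c_1$ and $\beta$ vanish on $\mathcal B$, and $c_2(w_1)\ne0$.*

*Proof.* Start at $(\rho_0\xi(0),w_1)$, where $\rho_0$ is a sufficiently small fixed multiple of $\varepsilon$. Take $K=\lfloor\sqrt T\rfloor$, so that $K$ loops use at most $T$ updates. By the observation after (3), we may assume $K\ge C/\rho_0$ with $C$ as large as we wish. While $\rho\ge\rho_0/2$, the error in (14) is then an arbitrarily small multiple of $\rho^2$. It suffices to reach a distance of order $\min\{1,K\rho_0^2\}$ from the target. Below, $c>0$ is a sufficiently small constant.

In case 1, perform $\lfloor c/\rho_0\rfloor\le K$ loops. Each changes $\rho$ by $O(\rho_0^2)$ and $w$ by $O(\rho_0)$. By induction, $\rho$ stays in $[\rho_0/2,2\rho_0]$ and $w$ stays within $O(c)$ of $w_1$. The component of $w$ along $c_1(w_1)$ gains at least a fixed multiple of $\rho_0$ per loop. The final distance is thus bounded below by a positive constant.

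In case 2, the map $R^{-1}$ has the coefficient $-\beta$ in place of $\beta$. Choose the direction for which this coefficient is positive at $w_1$. While $(\rho,w)$ remains in a fixed small neighborhood of $(0,w_1)$, each loop increases $\rho$ by at least $|\beta(w_1)|\rho_0^2/2$. Within $K$ loops, the run either leaves that neighborhood or reaches $\rho\ge|\beta(w_1)|K\rho_0^2/2$.

In case 3, perform $\lfloor c\min\{K,\rho_0^{-2}\}\rfloor$ loops. Each multiplies $\rho$ by $1+O(\rho_0^2+1/K)$ and changes $w$ by $O(\rho_0^2)$. Again $\rho$ stays in $[\rho_0/2,2\rho_0]$ and $w$ stays within $O(c)$ of $w_1$. The component of $w$ along $c_2(w_1)$ gains at least a fixed multiple of $\rho_0^2$ per loop, which gives the required distance. ∎

### 4.3. Sharpness for the geometric update.

**THEOREM 6.** *Let $2\le p<m<n$. The rule $\Phi_{\rm geo}$ drifts at every $\bar{\mathcal U}\in\mathcal E$ with $\kappa(\bar{\mathcal U})>1$. Thus, for small $\varepsilon$ and all $T\ge1$,*
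$$D_{\Phi_{\rm geo}}(\bar{\mathcal U};\varepsilon,T)=\Theta\big(\min\{1,\varepsilon+\varepsilon^2\sqrt T\}\big),$$
*with constants depending on $\bar{\mathcal U}$.*

*Proof.* Write the target as $(0,w_0)$ with $w_0\ne0$. Apply (2) to the basis with row blocks $I$, $x^T$, $w^T$. Its Gram matrix is $G_{x,w}=I+xx^T+ww^T$, and the residual is
$$r=\frac{x^Ta}{1+\|x\|^2}\,(x,-1).$$
Normalize the first block of the new basis to $I$ and expand to first order in $x^Ta$. On the set $x^Ta=0$, this gives
$$g=\frac{G_{x,w}a}{a^TG_{x,w}a},\qquad k=\frac{g\,x^Tw}{1+\|x\|^2}.$$
So the rule is Euclidean at every $(0,w)$, and (15) yields
$$w'=\frac{x'x^Tw}{1+\|x\|^2},\qquad x^TG_{x,w}^{-1}x'=0.$$

The first identity shows that $w$ changes by $O(\rho^2)$ over a period. Hence $c_1\equiv0$. The second then shows that $x^TG_{0,w(0)}^{-1}x$ changes by $O(\rho^4)$. Hence $\beta\equiv0$. Finally, (17) gives
$$c_2(w_0)=\Big(\int_0^1\xi'\xi^T\,ds\Big)w_0.$$
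Choose $i$ such that row $i$ of $w_0$ is nonzero, choose $j\ne i$, and let $\xi$ traverse the ellipse $\Sigma\cap\operatorname{span}(e_i,e_j)$. The integral is a nonzero multiple of $e_je_i^T-e_ie_j^T$, so $c_2(w_0)\ne0$. Lemma 5 gives the lower bound. The upper bound follows from Theorem 2 and $d\le\sqrt p$. ∎

### 4.4. The general case.

We use three classical results.

- **(F1)** Let $\mathcal Q$ be a compact set of real $p\times p$ matrices with no common nontrivial invariant subspace. If every finite product of its members has spectral radius at most one, then some norm on $\mathbb R^p$ makes every member nonexpansive. This combines the Berger–Wang formula [6] with the existence of extremal norms [5, 16].
- **(F2)** A real normed space of finite dimension at least three is an inner product space if every hyperplane is the range of a projection of norm one (Blaschke–Kakutani; see [1, 12]).
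- **(F3)** For $p\geq1$, the sphere $S^p$ is parallelizable only if $p\in\{1,3,7\}$ [8, 13].

By (A3), we may restrict to subspaces on which all unsampled coordinates but one vanish. For the rest of this section we work with this restriction, so $m=p+1$, $n=p+2$, and $w\in\mathbb R^p$.

**LEMMA 7.** *Let $p\ge3$. If $\Phi$ does not drift at $(0,w)$, then it is Euclidean there.*

*Proof.* Write $g_a=g(0,w,a)$. The matrix $Q_a=I-g_aa^T$ is the projection onto $a^\perp$ along $g_a$. Suppose a subspace is invariant under all $Q_a$ and contains some $x\ne0$. Then it contains $g_a$ whenever $a^Tx\ne0$, and hence for all $a$ by continuity. Since $a^Tg_a=1$, no unit vector is orthogonal to it. So the $Q_a$ have no common nontrivial invariant subspace.

Suppose that a product of $l$ of these matrices has spectral radius greater than one. The corresponding composition of updates fixes $(0,w)$. By (9), its Jacobian $J$ is block triangular, with this product as a diagonal block. Split the state space into the spectral subspaces of $J$ for eigenvalues of modulus greater than one and at most one. In suitable norms, $J$ expands the first by at least $\lambda_1$ and has norm at most $\lambda_2$ on the second, where $1<\lambda_2<\lambda_1$.

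Near the fixed point, the nonlinear remainder has arbitrarily small relative size. The cone in which the first component dominates is therefore preserved, and that component grows by a fixed factor $\lambda>1$ per iteration. This gives $D_\Phi\ge c\min\{1,\varepsilon\lambda^{\lfloor T/l\rfloor}\}$, which implies drift, a contradiction.

Hence (F1) supplies a norm in which all $Q_a$ are nonexpansive. By (F2), its square is $x^TG^{-1}x$ for some positive definite $G$. Nonexpansive projections in an inner product space are orthogonal, so $g_a$ is parallel to $Ga$. Together with $a^Tg_a=1$, this is (10). ∎

The space $\mathcal E$ is a vector bundle over $Gr(p+1,p)$. Indeed, each $\mathcal U\in\mathcal E$ is the graph of a linear functional on $X=P^T\mathcal U$, namely the gappy POD prediction of the unsampled entry. In our charts, $x$ is the base coordinate and $w$ is a linear fiber coordinate.

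If $b\in P^T\mathcal U$, then $\Phi(\cdot,b)$ fixes $\mathcal U$. We can therefore define, independently of charts,
$$\Lambda(\mathcal U,b)=\operatorname{range}\big(D_{\mathcal U}\Phi(\mathcal U,b)-I\big)\subset T_{\mathcal U}\mathcal E.$$
By (9), this is the line spanned by $(g,k)$. Let $\mathcal H_{\mathcal U}$ be the union of these lines over all unit vectors $b\in P^T\mathcal U$.

**LEMMA 8.** *Let $p\ge3$, and suppose that $\Phi$ drifts at no point of an open set $\mathcal E_0\subset\mathcal E$. Then, on $\mathcal E_0$, the sets $\mathcal H_{\mathcal U}$ form a smooth involutive distribution of $p$-dimensional linear spaces, transverse to the fibers.*

*Proof.* Write a given point of $\mathcal E_0$ as $(0,w_0)$. By Lemma 7, the construction of Subsection 4.2 applies. By Lemma 5, for every curve $\xi$, the coefficients $c_1$, $\beta$, and $c_2$ vanish near $w_0$. The curve (15) starting at $(\rho_0\xi(0),w_0)$ therefore satisfies
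$$x(1)-x(0)=O(\rho_0^3),\qquad w(1)-w(0)=O(\rho_0^3). \tag{18}$$

*Linearity.* By (10), every nonzero vector is uniquely of the form $\tau g(0,w_0,a)$ with $\tau>0$ and $\|a\|=1$. Define a continuous, positively homogeneous map $\mu$ by $\mu(0)=0$ and
$$\mu\big(\tau g(0,w_0,a)\big)=\tau k(0,w_0,a).$$
The identity $c_1(w_0)=0$ says that $\oint\mu(\xi')\,ds=0$ for every smooth regular closed curve on $\Sigma$. This extends to piecewise regular closed curves. Indeed, since $\dim\Sigma\ge2$, corners can be replaced by regular arcs of arbitrarily small length, and $\|\mu(u)\|\le C\|u\|$.

The integral from a fixed base point to $y\in\Sigma$ is consequently independent of the path, as one sees by closing any two such paths with the same return path. It defines a function on $\Sigma$ whose derivative in each tangent direction $u$ is $\mu(u)$. These derivatives are continuous, so the function is $C^1$. Hence $\mu$ is linear on every tangent space of $\Sigma$.

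Every hyperplane through the origin is such a tangent space. Because $p\ge3$, any two vectors lie in a common hyperplane. Thus $\mu$ is linear, and $\mathcal H_{(0,w_0)}$ is its graph.

*Smoothness.* Choose $p$ data vectors whose lines $\Lambda$ span $\mathcal H$ at the given point, and extend them to smooth unit vectors $b_j(\mathcal U)\in P^T\mathcal U$. Their lines span $\mathcal H$ nearby. So, in every chart, $\mathcal H$ is given by
$$dw=\Gamma(x,w)\,dx$$
for a smooth matrix $\Gamma$ with columns $\Gamma_1,\dots,\Gamma_p$.

*Involutivity.* The curves (15) are tangent to $\mathcal H$. By (17),
$$w(s)-w_0=\rho_0\Gamma(0,w_0)(\xi(s)-\xi(0))+O(\rho_0^2).$$
Write $\partial_i=\partial/\partial x_i$ and expand $\Gamma$ at $(0,w_0)$. This gives
$$w(1)-w(0)=\Gamma\,(x(1)-x(0))+\rho_0^2\sum_{i,j}\big(\partial_i\Gamma_j+(D_w\Gamma_j)\Gamma_i\big)\oint\xi_i\,d\xi_j+O(\rho_0^3),$$
with all coefficients evaluated at $(0,w_0)$. Let $\xi$ traverse $\Sigma\cap\operatorname{span}(e_i,e_j)$, where $i\neq j$. The only nonzero integrals are then $\oint\xi_i\,d\xi_j=-\oint\xi_j\,d\xi_i$. By (18),
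$$\partial_i\Gamma_j-\partial_j\Gamma_i+(D_w\Gamma_j)\Gamma_i-(D_w\Gamma_i)\Gamma_j=0 \tag{19}$$
at $(0,w_0)$. The left-hand side is the fiber component of the bracket of the fields $(e_i,\Gamma_i)$ and $(e_j,\Gamma_j)$. So $\mathcal H$ is involutive at the given point. That point was arbitrary, and involutivity does not depend on the chart. Hence (19) holds throughout $\mathcal E_0$ in every chart. ∎

**THEOREM 9.** *Let $3\le p<m<n$, and let $\Phi$ be an admissible rule. Suppose that $\Phi$ has rank one or that $p\notin\{3,7\}$. Then, for every $\kappa_0>1$, there are a target $\bar{\mathcal U}\in\mathcal E$ with $\kappa(\bar{\mathcal U})<\kappa_0$ and constants $c,\varepsilon_0>0$ such that*
$$D_\Phi(\bar{\mathcal U};\varepsilon,T)\ge c\min\{1,\varepsilon+\varepsilon^2\sqrt T\}\quad\text{for all }0<\varepsilon\le\varepsilon_0,\ T\ge1.$$

*Proof.* As above, restrict to $m=p+1$ and $n=p+2$. Suppose that $\Phi$ drifts at no point of $\mathcal E_0=\{\kappa<\kappa_0\}$. This open set contains the zero section $w=0$, and Lemma 8 applies to it.

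By (A3), the zero section is invariant under $\Phi$, so $\Gamma(x,0)=0$. Put $B_j(x)=D_w\Gamma_j(x,0)$. Differentiating (19) with respect to $w$ at $w=0$ gives
$$\partial_iB_j-\partial_jB_i+B_jB_i-B_iB_j=0.$$
This is the integrability condition for the linear system
$$\partial_jw=B_j(x)w,\qquad j=1,\dots,p. \tag{20}$$
Changes of chart are linear in $w$, so they commute with linearization at $w=0$. The systems (20) therefore define a flat linear connection on the vector bundle $\mathcal E$.

Pull this bundle back along the map $S^p\to Gr(p+1,p)$, $N\mapsto N^\perp$. The fiber over $N$ is the dual space of $N^\perp$, so the pullback is $T^*S^p$. Since $S^p$ is simply connected, the flat connection has a global frame of parallel sections. Thus $S^p$ is parallelizable. By (F3), this is a contradiction unless $p\in\{3,7\}$.

Now suppose that $\Phi$ has rank one. In any chart, the increments $x^+-x$ and $w^+-w$ are then linearly dependent. By passing to the limit, the same holds for the two components of every vector in $\mathcal H$. Every nonzero vector is therefore an eigenvector of $\Gamma(x,w)$, which means that $\Gamma=\gamma(x,w)I$ for a scalar function $\gamma$.

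A solution of (20) now satisfies $\partial_jw=\sigma(x)e_j$, where $\sigma(x)=D_w\gamma(x,0)w(x)$. Equality of mixed derivatives gives $(\partial_i\sigma)e_j=(\partial_j\sigma)e_i$. So $\sigma$ is constant and $w(x)=w(0)+\sigma x$. In other words, a parallel section is locally obtained by restricting one fixed functional on $\mathbb R^{p+1}$,
$$(a,t)\mapsto w(0)^Ta+\sigma t,$$
to the hyperplanes $N^\perp$.

This functional is determined by its restrictions to any two distinct hyperplanes. Since $S^p$ is connected, the same functional represents the section everywhere. But every functional vanishes on some hyperplane, whereas a member of a frame vanishes nowhere. This contradiction completes the proof. ∎

## 5. Updates without drift.

The following construction shows that the rank-one assumption in Theorem 9 cannot simply be dropped.

**THEOREM 10.** *Let $(p,m)\in\{(3,4),(7,8)\}$ and $n>m$. There is an admissible rule $\Phi$ such that, for every $\bar{\mathcal U}\in\mathcal E$ with $\kappa=\kappa(\bar{\mathcal U})$,*
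$$D_\Phi(\bar{\mathcal U};\varepsilon,T)\le9\kappa\varepsilon\quad\text{for all }0<\varepsilon<1/\kappa,\ T\ge1.$$

*Proof.* Identify $\mathbb R^m$ with the quaternions or octonions, with imaginary units $i_1,\dots,i_p$. The matrix $Y(N)=(i_1N,\dots,i_pN)$ is linear in $N$ and satisfies $\|Y(N)\|_F=\sqrt p\,\|N\|$. For a unit vector $N$, its columns are an orthonormal basis of $N^\perp$. Every $\mathcal U\in\mathcal E$ thus has a basis
$$\begin{pmatrix}Y(N)\\W\end{pmatrix},\qquad \|N\|=1, \tag{21}$$
and the pair $(N,W)$ is unique up to a common sign. For $b\ne\pm N$, define
$$N^+=\frac{N-(N^Tb)b}{\|N-(N^Tb)b\|},\qquad W^+=W.$$
This map respects the sign ambiguity, is smooth, and satisfies (A1)–(A3).

Let $\bar N$ be a unit normal of $P^T\bar{\mathcal U}$ with $N_0^T\bar N\ge0$. Since $PN_0\perp\mathcal U_0$, we have $\|N_0^TP^T\bar U\|\le\varepsilon$. The sine of the angle between $N_0$ and $\bar N$ is therefore at most $\kappa\varepsilon<1$.

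All data are orthogonal to $\bar N$, so $N_t^T\bar N$ is positive and nondecreasing. Hence every step is defined and $\|N_t-\bar N\|\le\sqrt2\,\kappa\varepsilon$. The singular values of (21) are at least one, which gives
$$d(\mathcal U_t,\mathcal U_0)\le\|Y(N_t)-Y(N_0)\|_F\le\sqrt{8p}\,\kappa\varepsilon.$$
The claim follows from the triangle inequality and $1+\sqrt{56}<9$. ∎

*Remark 11.* In every dimension, drift can be avoided by giving up the requirement that the rule be defined on all of $\mathcal E$. Freeze $p$ sampled indices, and consider only subspaces and targets for which the corresponding rows are invertible. Normalize these rows to $I$, and call the remaining block $Z$. If the datum has values $a$ at the frozen indices and $b_j$ at another sampled index $j$, update row $j$ by
$$z_j^+=z_j+\frac{b_j-z_j^Ta}{\|a\|^2}\,a.$$
This is an exact rank-one update, namely Kaczmarz's method [11] applied to each sampled row. It projects each such row error orthogonally, so
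$$d(\mathcal U_t,\bar{\mathcal U})\le\|Z_t-\bar Z\|_F\le\|Z_0-\bar Z\|_F.$$
The price is that the rule breaks down where the frozen rows become singular.

## 6. Summary and conclusion.

With a fixed mask, exact adaptation to noise-free data can destroy an accurate subspace while the residuals remain very small. For the geometric update with $p\ge2$, the worst-case error at every target with $1<\kappa<\infty$ has order $\min\{1,\varepsilon+\varepsilon^2\sqrt T\}$. For $p\ge3$, every admissible rank-one rule has a well-conditioned target with at least this error, up to a constant depending on the rule and the target. The same holds for admissible rules of any rank if $p\notin\{3,7\}$. In these cases, a better order at all targets requires leaving the admissible class, for example by freezing interpolation points.

Theorem 9 does not cover general rules for $p=2$, or rules of higher rank for $p\in\{3,7\}$ and $m\ge p+2$. These cases remain open. Our results make no claim about independently redrawn masks.
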